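\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hW}{\widehat W}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}

\title{A Sharp Threshold for Systemic Losses in a\\ Mean-Variance Game with Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finitely many investors trade one stock under time-consistent mean-variance criteria with relative performance concerns, without regard to default. The Sharpe ratio is an unobserved process, independent of the price noise, with values in $[a,b]$, where $a<b$ and $a+b\ge0$. We find in closed form the unique equilibrium in strategies that depend only on the price history, and show that its risk changes abruptly at $b=2a$. Under a common and correct prior, consider the probability that every investor at some time loses more than $z$ times her effective risk tolerance. Its supremum over priors and horizons is exactly $\exp(-2az/(2b-a))$ if $b\le2a$, and is $1$ for every $z$ if $b>2a$. For constant or two-state Markov Sharpe ratios, the first value becomes $e^{-2z}$, the bound under full information. Above the threshold we compute the loss to leading order when the ratio has two possible values with $0<|a|<b$ and starts at $b$. The loss is linear in the horizon for a constant ratio, and is capped by a multiple of the logarithm of the regime length for a slowly switching one. In the constant case this proves a precise form of the downward self-reinforcement observed numerically by Huang and Sun, and gives the level of competition beyond which losses spread to investors who know the ratio. In both cases, under a common and correct prior, a ban on short sales restores the bound $e^{-2z}$.
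\end{abstract}

\textbf{MSC (2020):} 91G45, 91G10, 91A80, 93E11

\section{Introduction}
A fund manager who does not know the expected return of a stock has to learn it from prices, and so do her competitors. They all see the same prices, so if learning makes one of them lose money, it may make all of them lose money at once. This paper determines when that happens to investors with time-consistent mean-variance preferences.

We work in the game of Huang and Sun \cite{HS}. Each of $N$ investors applies a mean-variance criterion to her terminal wealth net of a fraction of the average wealth, and plays an equilibrium against both her competitors and her own future selves. Huang and Sun construct an equilibrium when the expected return has two possible values and is either constant or a Markov chain. In their simulations, partial information produces sharp simultaneous declines of wealth that are absent under full information. They ask whether this downward amplification can be proved and characterized \cite[Section 5.2]{HS}. They also ask for a description of the default probability \cite[Section 5.3]{HS}, which they compute only for a known constant return.

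Our main result shows that the answer depends on a single inequality. Let the Sharpe ratio be any hidden process that is independent of the price noise and takes values in $[a,b]$, with signs chosen so that $a+b\ge0$. If the investors share the correct prior, the largest interim loss of investor $i$ is $K_iL$, where $K_i$ is her effective risk tolerance and the random variable $L$ is common to all. Theorem~\ref{thm:threshold} states that, for every $z>0$,
\begin{equation}\label{main}
\sup_{\text{priors, horizons}}\PP(L>z)=
\begin{cases}
\exp\Big(-\dfrac{2az}{2b-a}\Big),& b\le 2a,\\[2mm]
1,& b>2a.
\end{cases}
\end{equation}
In each of the two models of \cite{HS}, the first line becomes $e^{-2z}$, which is also the bound under full information. In those models, therefore, partial information adds nothing to the worst-case probability if the two Sharpe ratios are within a factor of two. Otherwise no fixed capital buffer reduces that probability at all.

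The proof rests on a closed form for the equilibrium, valid for arbitrary priors that may differ among investors (Theorem~\ref{thm:eq}). Under a common prior, the position per unit of risk tolerance is
\[
2\times(\text{risk-neutral forecast of the hindsight estimate})-(\text{current estimate}).
\]
Both estimates concern today's Sharpe ratio, but the hindsight estimate uses all prices up to the horizon. Risk-neutral prices carry no risk premium, and a long stretch of them discredits a large constant Sharpe ratio. If the candidates are $a$ and $b$, with $|a|<b$, an investor far from her horizon who is almost sure of $b$ thus holds about $2a-b$. When $b>2a$, she shorts a stock that she rightly believes to be good.

Several financial consequences follow. First, the losses have explicit asymptotics. For a constant Sharpe ratio that no investor rules out, the gain processes obey a law of large numbers whose limit depends on the priors only through their supports (Theorem~\ref{thm:const}). For a chain that starts at $b$ and switches between $b$ and $a$ at rates of order $\eps$, with $0<|a|<b$ and $b>2a$, Theorem~\ref{thm:alt} gives
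\[
L\sim b(b-2a)\min\bigg\{\frac{a+b}{2b}\,T,\ \frac{2\log(1/\eps)}{(b-a)^2}\bigg\}\qquad\text{as } T\to\infty,\ \eps\to0 .
\]

Second, we can separate the two effects described in \cite{HS}. For a constant Sharpe ratio above the threshold, and apart from two borderline configurations, a large common loss makes further losses almost certain over long horizons (Corollary~\ref{cor:self}). This \emph{self-reinforcement} occurs even without relative performance concerns. What those concerns add is \emph{contagion}: beyond an explicit level of competition, investors who know the Sharpe ratio also suffer losses proportional to the horizon (Corollary~\ref{cor:contagion}).

Finally, there is a simple remedy. If short sales are banned, then in both models of \cite{HS} the equilibrium of the constrained game satisfies the full-information bound for all parameters (Theorem~\ref{thm:ban}).

The closest work after \cite{HS} is that of Chouhan and Thirumulanathan \cite{CT}, who study welfare in the same game. They prove uniqueness among bounded, locally H\"older functions of time and belief. They also express the ratio of the mean to the variance of the gain through two relative entropies and show that it is at most one. That ratio concerns the terminal gain, whereas default depends on the whole path. For one investor, the equilibrium policy and its risk-neutral hedging term are due to Basak and Chabakauri \cite{BC}; see \cite{Cz} for general markets and \cite{LQWZ} for an unobserved drift. Our uniqueness argument follows the use of Lebesgue differentiation by Hu, Jin and Zhou \cite{HJZ}. Expected utility games with partial information are treated in \cite{DSZ,SZ}, the former with heterogeneous priors. The Clark--Ocone formula is a familiar tool under partial information \cite{La,SH}, and the fact that the gradient of the log-likelihood is the hindsight estimate appears in Zakai \cite{Za}. B\"auerle and Grether \cite{BG} show that a long-horizon Bayesian investor with power utility acts as if an extreme drift were true, and the same effect is at work here. Bensoussan, Wong and Yam \cite{BWY} observe that a short-sale constraint can raise the equilibrium mean-variance value. We are not aware of an earlier threshold or loss asymptotics of the kind proved here.

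Section~\ref{sec:setup} describes the model. Section~\ref{sec:general} derives the equilibrium and the threshold. Sections~\ref{sec:const} and~\ref{sec:alt} treat constant and alternating Sharpe ratios, and Section~\ref{sec:discuss} discusses the financial implications. The longer proofs are in the appendices.

\section{The Setup}\label{sec:setup}
The market has a riskfree rate $r\ge0$ and a stock with $dS=\mu(t)S\,dt+\sigma S\,dW$, where $\sigma>0$ and $W$ is a Brownian motion. Write $\theta(t):=(\mu(t)-r)/\sigma$ for the Sharpe ratio. Observing $S$ amounts to observing
\[
Y(t):=\frac1\sigma\int_0^t\Big(\frac{dS}{S}-r\,du\Big)=\int_0^t\theta(u)\,du+W(t).
\]
Let $\{\F_t\}_{t\le T}$ be the augmented filtration of $Y$, where $T>0$ is the horizon. Fix $a<b$ with $a+b\ge0$, so that $|a|\le b$. This is only a sign convention, because changing the signs of $\theta$, $Y$ and the portfolios leaves wealth unchanged.

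\begin{definition}
A \emph{prior} is a law $\nu$ on c\`adl\`ag paths $[0,\infty)\to[a,b]$. Under $\PP^\nu$, the process $\theta$ has law $\nu$ and is independent of $W$. We call $\nu$ \emph{constant} if its paths are constant, and then identify it with a law on $[a,b]$. We call it \emph{alternating} if $\theta$ is a two-state Markov chain with positive switching rates and positive initial probabilities. If $\nu$ is concentrated on one path $f$, we write $\PP^f$.
\end{definition}

Let $\Q$ be the risk-neutral measure, under which $Y$ is a Brownian motion. We use the following facts from filtering theory \cite{LS}. Set $\hth(t):=\E^\nu[\theta(t)\mid\F_t]$ and $\cE_f(t):=\exp(\int_0^tf\,dY-\frac12\int_0^tf^2du)$. The density of $\PP^\nu$ with respect to $\Q$ on $\F_t$ is
\begin{equation}\label{Z}
Z(t)=\int\cE_f(t)\,\nu(df)=\exp\Big(\int_0^t\hth\,dY-\frac12\int_0^t\hth^2du\Big),
\end{equation}
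and Bayes' formula reads
\begin{equation}\label{Bayes}
\E^\nu[\theta(u)\mid\F_t]=\frac1{Z(t)}\int f(u)\,\cE_f(t)\,\nu(df).
\end{equation}
Under $\PP^\nu$, the innovation $\hW:=Y-\int_0^\cdot\hth\,du$ is a Brownian motion, and each square-integrable $\F_t$-martingale is a constant plus an integral against $\hW$. Suppose $\nu$ alternates between $\theta_1>\theta_2$ and leaves $\theta_j$ at rate $q_j$. Then the posterior log-odds $\Lambda(t)$ of $\{\theta(t)=\theta_1\}$ solve Wonham's equation
\begin{equation}\label{Wonham}
d\Lambda=(\theta_1-\theta_2)\,dY-\tfrac12(\theta_1^2-\theta_2^2)\,dt+\beta(\Lambda)\,dt,\qquad \beta(x):=q_2(1+e^{-x})-q_1(1+e^x).
\end{equation}

Investor $i\in\{1,\dots,N\}$ has a prior $\nu_i$ and initial wealth $x_i$, and holds the amount $\pi_i(t)$ in the stock. Her wealth satisfies $dX_i=rX_i\,dt+\sigma\pi_i\,dY$. We call $\pi_i$ \emph{admissible} if it is $\F_t$-progressively measurable and $\E^\Q\int_0^T|\pi_i|^pdt<\infty$ for all $p<\infty$. Since $Z(T)$ and $1/Z(T)$ have all moments, $\Q$ may be replaced here by any $\PP^\nu$. A bar denotes an average over investors. Given $\gamma_i>0$ and $\lambda_i^M,\lambda_i^V\in[0,1)$, her objective at time $t$ is
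\[
J_i(t;\pi):=\E^{\nu_i}\big[X_i(T)-\lambda_i^M\overline X(T)\mid\F_t\big]-\frac{\gamma_i}2\Var^{\nu_i}\big[X_i(T)-\lambda_i^V\overline X(T)\mid\F_t\big].
\]

\begin{definition}\label{def:eq}
An admissible profile $\pi=(\pi_1,\dots,\pi_N)$ is an \emph{equilibrium} if, for every $i$, every $t<T$ and every admissible $\pi_i'$,
\[
h^{-1}\big(J_i(t;\pi^h)-J_i(t;\pi)\big)^+\to0\quad\text{in probability as }h\downarrow0,
\]
where $\pi^h$ is obtained by replacing $\pi_i$ with $\pi_i'$ on $[t,t+h)$. An \emph{equilibrium without short sales} is defined in the same way, with all strategies required to be nonnegative.
\end{definition}

\begin{remark}
Strategies here are functionals of the price history, so they do not react to a deviation. This is the open-loop formulation of \cite{HJZ}. It covers feedback rules that do not depend on wealth, such as the equilibria of \cite{HS}. Uniqueness is always meant in this class, up to $dt\times d\Q$-null sets.
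\end{remark}

It is convenient to measure money in time-$T$ units. Define the \emph{exposure}, the \emph{gain} over the riskfree investment, and the \emph{largest loss} of investor $i$ by
\[
\alpha_i(t):=\sigma e^{r(T-t)}\pi_i(t),\qquad \Gamma_i(t):=e^{r(T-t)}X_i(t)-e^{rT}x_i=\int_0^t\alpha_i\,dY,\qquad L_i:=\max_{t\le T}\big(-\Gamma_i(t)\big).
\]
As in \cite{HS}, she defaults at $\tau_i:=\inf\{t:X_i(t)<D_i\}$, where $D_i<x_i$, and she ignores this possibility when trading. With $z_i(t):=e^{rT}x_i-e^{r(T-t)}D_i$, we have
\begin{equation}\label{default}
\Big\{L_i>\max_{t\le T}z_i(t)\Big\}\subseteq\{\tau_i<T\}\subseteq\Big\{L_i>\min_{t\le T}z_i(t)\Big\}.
\end{equation}
For $r=0$, default is exactly the event $\{L_i>x_i-D_i\}$. For $r>0$ the level $z_i$ depends on $T$, and Corollary~\ref{cor:sigma} gives the corresponding statement about default.

\section{The Case of General Investment Opportunities}\label{sec:general}
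\subsection{The Equilibrium}
Introduce the constants
\[
\kappa_i:=\frac{1-\lambda_i^M/N}{\gamma_i(1-\lambda_i^V/N)},\qquad K_{ij}:=\kappa_i1_{\{i=j\}}+\frac{\lambda_i^V\kappa_j}{N(1-\overline\lambda^V)},\qquad K_i:=\sum_jK_{ij}=\kappa_i+\frac{\lambda_i^V\overline\kappa}{1-\overline\lambda^V}.
\]
We call $K_i$ the \emph{effective risk tolerance} of investor $i$. A subscript $i$ on $\hth$, $\hW$, or on the processes $\varphi$ and $G$ below, refers to the prior $\nu_i$. For an admissible profile, define $\zeta_i$ by
\begin{equation}\label{H}
H_i:=X_i(T)-\lambda_i^V\overline X(T)=\E^{\nu_i}[H_i]+\int_0^T\zeta_i\,d\hW_i .
\end{equation}

\begin{lemma}\label{lem:FOC}
An admissible profile is an equilibrium if and only if $\zeta_i=\kappa_i\hth_i$ a.e.\ for all $i$. A nonnegative admissible profile is an equilibrium without short sales if and only if, for all $i$, $\zeta_i\ge\kappa_i\hth_i$ a.e., with equality a.e.\ on $\{\alpha_i>0\}$.
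\end{lemma}

For a prior $\nu$, set
\begin{equation}\label{phi}
m(t):=\E^\Q\big[\,\E^\nu[\theta(t)\mid\F_T]\ \big|\ \F_t\big],\qquad\varphi:=2m-\hth,\qquad G(t):=\int_0^t\varphi\,dY .
\end{equation}
We take a predictable version of $m$. Both $m$ and $\hth$ take values in $[a,b]$.

\begin{lemma}\label{lem:G}
Let $c(t):=\E^\Q[\int_t^T\hth^2du\mid\F_t]$. Then $c(t)=-2\,\E^\Q[\log(Z(T)/Z(t))\mid\F_t]$, and
\begin{align}
G(t)&=2\,\E^\Q[\log Z(T)\mid\F_t]-2\,\E^\Q[\log Z(T)]-\int_0^t\hth\,dY\label{G1}\\
&=c(0)-c(t)+\int_0^t\hth\,d\hW.\label{G2}
\end{align}
\end{lemma}

The two lemmas are proved in Sections~\ref{pf:FOC} and~\ref{pf:G}. Together they solve the game.

\begin{theorem}\label{thm:eq}
For any priors $\nu_1,\dots,\nu_N$, there is a unique equilibrium. It is given by
\begin{equation}\label{eq}
\alpha_i=\sum_{j=1}^NK_{ij}\varphi_j,\qquad\text{so that}\qquad\Gamma_i=\sum_{j=1}^NK_{ij}G_j .
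\end{equation}
Under a common prior, $\Gamma_i=K_iG$ and $L_i=K_iL$ for all $i$, where $L:=\max_{t\le T}(-G(t))$.
\end{theorem}
The proof is in Section~\ref{pf:eq}.

\begin{remark}\label{rem:HS}
Write $dc=-\hth^2dt+w\,dY$. By \eqref{G2}, $\varphi=\hth-w$, which is the decomposition of \cite{BC} into a myopic and a hedging demand. In the two models of \cite{HS}, $\kappa_ic(t)$ is the solution of their first Cauchy problem evaluated along the filter \cite[Lemma 3.3]{HS}, and It\^o's formula identifies $-K_iw$ with their hedging term in our units. Hence \eqref{eq} reduces to the equilibria of \cite[Theorems 3.2 and 4.2]{HS}.
\end{remark}

\subsection{The Threshold}
We begin with a standard ruin estimate.

\begin{lemma}\label{lem:ruin}
Let $d\Gamma=\alpha(\xi\,dt+dB)$ and $\Gamma(0)=0$, where $B$ is a Brownian motion and $\alpha,\xi$ are bounded and progressively measurable. Suppose $R\alpha^2\le2\alpha\xi$ for a constant $R>0$. Then $L^\Gamma:=\max_{t\le T}(-\Gamma(t))$ satisfies
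\[
\PP(L^\Gamma>z+y)\le e^{-Ry}\,\PP(L^\Gamma>z),\qquad y,z\ge0 .
\]
\end{lemma}
\begin{proof}
By It\^o's formula, $e^{-R\Gamma}$ is a supermartingale. Apply optional sampling between the first times at which $\Gamma$ falls below $-z$ and below $-z-y$, both capped at $T$.
\end{proof}

Under full information, the equilibria of \cite[Theorems 3.1 and 4.1]{HS} are $\alpha_i=K_i\theta$. Lemma~\ref{lem:ruin} then gives the benchmark
\begin{equation}\label{full}
\PP(L_i>K_iz)\le e^{-2z}\qquad\text{for all }T,
\end{equation}
and this bound is attained as $T\to\infty$ when $\theta$ is a nonzero constant. To compare with it, we need the sign of the hedging demand. The next lemma, proved in Section~\ref{pf:mono}, is stated generally so that it also serves in Section~\ref{subsec:ban}.

\begin{lemma}\label{lem:mono}
Let $\nu$ be constant or alternating. Let $g:[a,b]\times\R\to\R$ be continuous, nondecreasing in its first argument and uniformly Lipschitz in its second. Then the solution $(U,w)$ under $\Q$ of
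\begin{equation}\label{BSDE}
U(t)=\int_t^Tg(\hth,w)\,du-\int_t^Tw\,dY
\end{equation}
satisfies $w\ge0$ a.e.
\end{lemma}

We can now state the main result, whose proof is in Section~\ref{pf:threshold}.

\begin{theorem}\label{thm:threshold}
Fix $z>0$. In (i) and (ii), all investors have the prior $\nu$, so that $\{L>z\}$ is the event that $L_i>K_iz$ for every $i$.
\begin{itemize}
\item[(i)] The supremum of $\PP^\nu(L>z)$ over all $T>0$ and all priors $\nu$ equals $\exp(-2az/(2b-a))$ if $b\le2a$, and equals $1$ if $b>2a$.
\item[(ii)] The supremum over all $T>0$ and all constant priors equals $e^{-2z}$ if $b\le2a$, and equals $1$ if $b>2a$. The same holds for alternating priors.
\item[(iii)] If $b\le2a$, then for any $T$, any priors $\nu_1,\dots,\nu_N$, and any prior $\nu_0$ taken as the true law,
\[
\PP^{\nu_0}(L_i>K_iz)\le\exp\big(-2az/(2b-a)\big),\qquad i=1,\dots,N.
\]
\end{itemize}
The suprema in (i) and (ii) do not change if $\theta$ is only allowed the two values $a$ and $b$.
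\end{theorem}

The transition is discontinuous. As $b$ passes $2a$, the supremum jumps to $1$ from $e^{-2z/3}$ in (i) and from $e^{-2z}$ in (ii).

\section{The Case of Constant Investment Opportunities}\label{sec:const}
Theorem~\ref{thm:threshold} optimizes over priors. We now fix constant priors $\nu_1,\dots,\nu_N$, with supports $\Sigma_1,\dots,\Sigma_N$, and ask who loses and how much. Let $d_j(y)$ be the distance from $y$ to $\Sigma_j$.

\begin{theorem}\label{thm:const}
Let the true Sharpe ratio be a constant $\vartheta\in\bigcap_j\Sigma_j$.
\begin{itemize}
\item[(i)] As $T\to\infty$, $\sup_{s\in[0,1]}|\Gamma_i(sT)/T-\Phi_i(s)|\to0$ in $\PP^\vartheta$-probability, where
\begin{equation}\label{Phi}
\Phi_i(s):=\sum_jK_{ij}\Big(d_j(0)^2-d_j(s\vartheta)^2-s(1-s)\vartheta^2\Big).
\end{equation}
\item[(ii)] Suppose each $\Sigma_j$ has a unique point $v_j$ nearest to $0$, and set $\widetilde v_i:=K_i^{-1}\sum_jK_{ij}v_j$. If $\vartheta(\vartheta-2\widetilde v_i)>0$, then $L_i/T\to-\min\Phi_i>0$ in $\PP^\vartheta$-probability. If $\vartheta(\vartheta-2\widetilde v_i)<0$, then the laws of $L_i$ under $\PP^\vartheta$, for $T>0$, are tight.
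\end{itemize}
\end{theorem}

The factor of two also separates two kinds of behavior for each individual prior.

\begin{corollary}\label{cor:dich}
Let all investors have the constant prior $\nu$, with support $\Sigma$. If $\Sigma\subseteq[v,2v]$ or $\Sigma\subseteq[-2v,-v]$ for some $v\ge0$, then $\PP^\nu(L>z)\le e^{-2z}$ for all $T,z>0$. In every other case,
\[
\inf_{z>0}\ \liminf_{T\to\infty}\PP^\nu(L>z)>0 .
\]
\end{corollary}
Both results are proved in Appendix~\ref{pf:const}.

\begin{remark}\label{rem:examples}
Take a common prior with $\Sigma=\{a,b\}$ and $|a|<b$, and let $\vartheta=b$. Then
\[
\frac{\Phi_i(s)}{K_i}=\begin{cases}-b(b-2a)s,&s\le(a+b)/(2b),\\ a^2-(1-s)b^2,&s\ge(a+b)/(2b),\end{cases}
\qquad\text{and}\qquad\frac LT\to\frac{(b-2a)^+(a+b)}2 .
\]
The prior weight of $a$ plays no role, however small it is. The numerical examples of \cite{HS} have $a=-0.3$ and $b=1.5$, well above the threshold, and the limiting gain falls during the first $40\%$ of the horizon. If instead $\Sigma$ is an interval containing $0$, then $\Phi_i(s)=-K_is(1-s)\vartheta^2$ and $L/T\to\vartheta^2/4$ for every $\vartheta\in\Sigma$. In all cases $\Phi_i(1)\ge0$, so the loss cannot be seen in the limiting terminal gain.
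\end{remark}

\section{The Case of Alternating Investment Opportunities}\label{sec:alt}
When the regime can switch, distant prices say little about the present Sharpe ratio. This limits the hedging demand, which is indeed small in the fast-switching example of \cite{HS}. Under slow switching it is again the source of large losses.

\begin{theorem}\label{thm:alt}
Assume $0<|a|<b$, and fix $q_1,q_2>0$ and $p\in(0,1)$. Let all investors have the prior $\nu$ under which $\theta$ jumps from $b$ to $a$ at rate $\eps q_1$, jumps from $a$ to $b$ at rate $\eps q_2$, and starts at $b$ with probability $p$. Set
\[
t^*:=\min\bigg\{\frac{a+b}{2b}\,T,\ \frac{2\log(1/\eps)}{(b-a)^2}\bigg\}.
\]
Then, as $\eps\to0$ and $T\to\infty$ at any relative speed,
\[
\frac L{t^*}-b(b-2a)^+\,1_{\{\theta(0)=b\}}\to0\qquad\text{in }\PP^\nu\text{-probability}.
\]
\end{theorem}
The proof is in Appendix~\ref{pf:alt}. By Brownian scaling, the last two theorems also apply at a fixed horizon and any interest rate.

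\begin{corollary}\label{cor:sigma}
Let $\mu$ be constant or alternating, with two possible values that satisfy
\[
\mu_1-r>\max\{2(\mu_2-r),\,r-\mu_2\}
\]
and have positive initial probabilities. In the alternating case, assume also $\mu_2\ne r$. Let all investors have the correct prior. Fix the law of $\mu$ and all parameters except $\sigma$. Then
\[
\lim_{\sigma\to0}\PP\big(\tau_i<T\text{ for all }i\ \big|\ \mu(0)=\mu_1\big)=1 .
\]
\end{corollary}
\begin{proof}
The process $Y'(s):=Y(\sigma^2s)/\sigma$ is the observation in a model with Sharpe ratio $\mu(\sigma^2s)-r$ and horizon $T/\sigma^2$. By \eqref{phi}, that model has $\varphi'(s)=\sigma\varphi(\sigma^2s)$ and $G'(s)=G(\sigma^2s)$, so it has the same $L$. Theorem~\ref{thm:const}(ii), or Theorem~\ref{thm:alt} with $\eps=\sigma^2$, shows that $L\to\infty$ in probability given $\mu(0)=\mu_1$. The levels in \eqref{default} do not depend on $\sigma$.
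\end{proof}

\section{Discussion}\label{sec:discuss}
\subsection{Intertemporal Hedging and the Factor of Two}
Estimation error alone does not explain these losses. A myopic investor holds $\hth$ per unit of risk tolerance, and by Lemma~\ref{lem:ruin} she satisfies \eqref{full} under $\PP^\nu$ for every prior. A single investor with exponential utility has terminal wealth affine in $\log Z(T)$, so by \eqref{CO} below she holds $m$. Her hedge $m-\hth$ moves her from one point of $[a,b]$ to another, and she is never short if $a>0$. The mean-variance investor holds $\hth+2(m-\hth)$, with twice that hedge. The doubled hedge can carry her from $b$ to $2a-b$, and this is negative exactly when $b>2a$.

\subsection{Self-Reinforcement and Contagion}
Under full information, and in the first case of Corollary~\ref{cor:dich}, Lemma~\ref{lem:ruin} gives $\PP(L>z+y)\le e^{-2y}\PP(L>z)$. However much has been lost already, a large further loss remains unlikely. Above the threshold the opposite holds.

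\begin{corollary}\label{cor:self}
In the second case of Corollary~\ref{cor:dich}, suppose $\Sigma$ has a unique point $v$ nearest to $0$ and $\nu(\{2v\})=0$. Let $\mathcal B:=\{\vartheta\in\Sigma:\vartheta(\vartheta-2v)>0\}$. Then $\nu(\mathcal B)>0$,
\[
\lim_{z\to\infty}\limsup_{T\to\infty}\big|\PP^\nu(L>z)-\nu(\mathcal B)\big|=0,
\]
and for any $y_T\ge0$ with $y_T/T\to0$,
\[
\lim_{z\to\infty}\liminf_{T\to\infty}\PP^\nu(L>z+y_T\mid L>z)=1 .
\]
\end{corollary}

The proof is in Section~\ref{pf:cors}. Under a common prior, relative performance enters only through the factors $K_i$, so it rescales the losses without changing their pattern. With different priors it can decide who loses.

\begin{corollary}\label{cor:contagion}
Let $|a|<b$ and $\vartheta=b$, and let $\kappa_j=\kappa$ and $\lambda_j^V=\lambda$ for all $j$. Suppose a fraction $\rho<1$ of the investors have constant priors with support $\{a,b\}$, and the others know that $\theta\equiv b$. Let $i$ be one of the latter. If $2\lambda\rho(b-a)>b$, then $L_i/T$ converges in $\PP^b$-probability to a positive constant as $T\to\infty$. If $2\lambda\rho(b-a)<b$, then the laws of $L_i$ under $\PP^b$ are tight in $T$.
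\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:const}(ii), in which $K_i=\kappa/(1-\lambda)$ and $\widetilde v_i=b-\lambda\rho(b-a)$.
\end{proof}
For $a=-0.3$ and $b=1.5$, the critical value of $\lambda\rho$ is $5/12$.

\subsection{Implications for Systemic Risk}\label{subsec:ban}
By Theorem~\ref{thm:threshold}, when $b>2a$ no bound on losses holds with a given confidence for all priors and horizons. A restriction on positions does give such a bound, even though the investors adjust their hedging to it.

\begin{theorem}\label{thm:ban}
Let all investors have the same constant or alternating prior $\nu$. There is a unique equilibrium without short sales. It has the form $\alpha_i=K_i\varphi_+$, where $0\le\varphi_+\le\max\{\hth,0\}$, and it satisfies
\[
\PP^\nu(L_i>K_iz)\le e^{-2z}\qquad\text{for all }T,z>0\text{ and all }i .
\]
\end{theorem}
The proof is in Section~\ref{pf:ban}.

Two questions of \cite{HS} are not settled here. We determine the probability of large losses in the worst case and asymptotically, but give no formula for it at a fixed prior and a fixed horizon. We also do not treat investors who anticipate default and optimize up to $\tau_i\wedge T$.

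\appendix
\section{Proofs of Auxiliary Results}
\subsection{Proof of Lemma~\ref{lem:FOC}}\label{pf:FOC}
Fix $i$ and drop it from the notation. Write $\E_t$, $\Var_t$ and $\mathrm{Cov}_t$ for moments under $\PP^{\nu_i}$ given $\F_t$, and take all integrals over $[t,t+h]$. Let $A:=1-\lambda^V/N>0$, so that $1-\lambda^M/N=\gamma\kappa A$. A deviation adds a process $\delta$ to the exposure on $[t,t+h)$. It therefore adds
\[
I:=\int\delta\,d\hW+\int\delta\hth\,du
\]
to terminal wealth, and it changes the objective by
\[
\Delta J=\gamma A\Big(\kappa\,\E_tI-\mathrm{Cov}_t(H,I)-\frac A2\Var_tI\Big).
\]
Put $V_\delta:=\E_t\int\delta^2du$ and $V_\zeta:=\E_t\int\zeta^2du$. Then $\E_t(\int\delta\hth\,du)^2\le b^2hV_\delta$. Since $I$ is $\F_{t+h}$-measurable, $\mathrm{Cov}_t(H,I)=\E_t[I\int\zeta\,d\hW]$. The Cauchy--Schwarz and triangle inequalities give
\begin{equation}\label{DJ}
\frac{\Delta J}{\gamma A}=\E_t\int\delta(\kappa\hth-\zeta)\,du-\frac A2\Var_tI+\mathcal R,
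\end{equation}
where
\[
|\mathcal R|\le b\sqrt{hV_\delta V_\zeta},\qquad\big|\sqrt{\Var_tI}-\sqrt{V_\delta}\big|\le b\sqrt{hV_\delta}.
\]

Suppose the condition in the lemma holds. Then the first term in \eqref{DJ} is nonpositive; without short sales, this uses $\delta\ge0$ on $\{\alpha=0\}$. For $b\sqrt h\le1/2$ we obtain
\[
\frac{\Delta J}{\gamma A}\le b\sqrt{hV_\delta V_\zeta}-\frac{AV_\delta}8\le\frac{2b^2hV_\zeta}A .
\]
As $V_\zeta\to0$ in $L^1$ when $h\downarrow0$, the profile is an equilibrium.

Conversely, fix $\delta$. The processes $\delta(\kappa\hth-\zeta)$, $\delta^2$ and $\zeta^2$ belong to $L^1([0,T];L^1(\PP^{\nu_i}))$. By Lebesgue's differentiation theorem, for a.e.\ $t$ their averages over $[t,t+h]$ converge in $L^1$ to their values at $t$. For such $t$, \eqref{DJ} yields
\[
\frac{\Delta J}{\gamma Ah}\to\delta(t)\big(\kappa\hth(t)-\zeta(t)\big)-\frac A2\delta(t)^2\qquad\text{in probability}.
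\]
In an equilibrium this limit is nonpositive. Take $\delta=\pm1/k$, or $\delta=1/k$ and $\delta=-\alpha/k$ when short sales are banned, and let $k\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:G}}\label{pf:G}
We use Malliavin calculus under $\Q$ \cite[Chapter 1]{Nu}. The variables $\cE_f(T)$ are bounded in $\mathbb D^{1,2}$, uniformly over paths $f$ with values in $[a,b]$, and $D_t\cE_f(T)=f(t)\cE_f(T)$. Integrating against $\nu$ and using \eqref{Bayes}, we get $Z(T)\in\mathbb D^{1,2}$ and
\[
D_tZ(T)=Z(T)\,\E^\nu[\theta(t)\mid\F_T].
\]
By \eqref{Z}, $\log Z(T)\in L^2(\Q)$. Apply the chain rule to $\log(Z(T)+\eta)$ and let $\eta\downarrow0$. Since $D$ is closed, $\log Z(T)\in\mathbb D^{1,2}$ and $D_t\log Z(T)=\E^\nu[\theta(t)\mid\F_T]$. The Clark--Ocone formula states that $\xi=\E^\Q\xi+\int_0^T\E^\Q[D_t\xi\mid\F_t]\,dY(t)$ for $\xi\in\mathbb D^{1,2}$. Hence
\begin{equation}\label{CO}
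\log Z(T)=\E^\Q[\log Z(T)]+\int_0^Tm\,dY,
\end{equation}
which proves \eqref{G1}. The formula for $c$ follows from \eqref{Z}. It gives $2\,\E^\Q[\log Z(T)\mid\F_t]=2\log Z(t)-c(t)$. Also by \eqref{Z}, $2\log Z(t)-\int_0^t\hth\,dY=\int_0^t\hth\,d\hW$. These two identities turn \eqref{G1} into \eqref{G2}. \qed

\subsection{Proof of Lemma~\ref{lem:mono}}\label{pf:mono}
We use three facts from \cite{EPQ}. A backward equation, or a system of them, with a Lipschitz generator and square-integrable data has a unique square-integrable solution. If the terminal value and the generator at zero are bounded, then $\sup|U|$ and $\int_0^Tw^2du$ have all moments. In the scalar case, a larger generator gives a larger solution.

Work on Wiener space. Fix $t<s\le T$ and $\eta>0$, and let a prime denote composition with the shift $Y(u)\mapsto Y(u)+\eta(u\wedge s-t)^+$. We claim that $\hth'\ge\hth$. For a constant prior, \eqref{Bayes} shows that $\hth(u)$ is a function of $Y(u)$ whose derivative is the posterior variance. For an alternating prior, the shift adds a nonnegative drift to \eqref{Wonham}, so $\Lambda'\ge\Lambda$. This proves the claim.

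The shift leaves the increments of $Y$ after $s$ unchanged, and its Cameron--Martin density has all moments. Thus $(U',w')$ is the square-integrable solution of \eqref{BSDE} on $[s,T]$ with $\hth'$ in place of $\hth$. By comparison, $U'(s)\ge U(s)$. The shift also fixes the path up to time $t$, so the Cameron--Martin formula gives
\[
\E^\Q\Big[U(s)\Big(e^{\eta(Y(s)-Y(t))-\eta^2(s-t)/2}-1\Big)\ \Big|\ \F_t\Big]\ge0 .
\]
Dividing by $\eta$ and letting $\eta\downarrow0$ yields $\E^\Q[U(s)(Y(s)-Y(t))\mid\F_t]\ge0$. By \eqref{BSDE}, this means
\[
\E^\Q\Big[\int_t^sw\,du\ \Big|\ \F_t\Big]\ge\E^\Q\Big[(Y(s)-Y(t))\int_t^sg(\hth,w)\,du\ \Big|\ \F_t\Big].
\]
The right side has $L^1$ norm at most $(s-t)(\E^\Q\int_t^sg(\hth,w)^2du)^{1/2}=o(s-t)$. Divide by $s-t$ and let $s\downarrow t$ at a Lebesgue point of $w$. \qed

\section{Proofs of Theorems~\ref{thm:eq}, \ref{thm:threshold}, and \ref{thm:ban}}
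\subsection{Proof of Theorem~\ref{thm:eq}}\label{pf:eq}
By Lemma~\ref{lem:FOC}, a profile is an equilibrium if and only if each $H_i-\kappa_i\int_0^T\hth_i\,d\hW_i$ is constant. By \eqref{G2} at $t=T$, this says that each $H_i-\kappa_i\int_0^T\varphi_i\,dY$ is constant. On the other hand, $H_i$ is a constant plus $\int_0^T(\alpha_i-\lambda_i^V\overline\alpha)\,dY$. By It\^o's isometry under $\Q$, the equilibrium condition is therefore
\[
\alpha_i-\lambda_i^V\overline\alpha=\kappa_i\varphi_i\quad\text{a.e.},\qquad i=1,\dots,N.
\]
Averaging gives $(1-\overline\lambda^V)\overline\alpha=N^{-1}\sum_j\kappa_j\varphi_j$, so this system has the unique solution \eqref{eq}. The solution is bounded, hence admissible. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{pf:threshold}
\emph{Step 1: upper bounds.} Let $b\le2a$, so that $a>0$. For any prior, $0\le2a-b\le\varphi\le2b-a$. Hence $0\le\alpha_i\le K_i(2b-a)$. Under $\PP^{\nu_0}$ we have $d\Gamma_i=\alpha_i(\theta\,dt+dW)$ with $\theta\ge a$. Lemma~\ref{lem:ruin} applies with $R=2a/(K_i(2b-a))$. This proves (iii) and the upper bound in (i).

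If $\nu$ is constant or alternating, apply Lemma~\ref{lem:mono} to $g(y,w)=y^2$, which increases on $[a,b]$. The solution is the pair $(c,w)$ of Remark~\ref{rem:HS}, so $0\le\varphi=\hth-w\le\hth$. As $dG=\varphi(\hth\,dt+d\hW)$, Lemma~\ref{lem:ruin} applies with $R=2$. This is the upper bound in (ii).

\emph{Step 2: priors with two paths.} Fix $t_0>0$ and two paths $f,\tilde f$, where $f$ equals a constant $f_0$ on $[0,t_0)$. Let $\nu=(1-\eta)\delta_f+\eta\delta_{\tilde f}$ with $\eta\in(0,1)$. Suppose there is a constant $m_0$ such that, for each $\eta$ and each $t<t_0$,
\begin{equation}\label{m0}
m(t)\to m_0\quad\text{in }\Q\text{-probability as }T\to\infty .
\end{equation}
For $t<t_0$, the filter $\hth(t)$ does not depend on $T$ and tends to $f_0$ as $\eta\to0$. Let $T\to\infty$ and then $\eta\to0$. By bounded convergence and Doob's inequality, $G\to(2m_0-f_0)Y$ uniformly on $[0,t_0]$ in $\Q$-probability, hence also in $\PP^f$-probability. Since $\PP^\nu\ge(1-\eta)\PP^f$,
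\begin{equation}\label{lower}
\sup_{\eta,T}\PP^\nu(L>z)\ge\PP\Big(\min_{t\le t_0}\,(2m_0-f_0)\big(f_0t+W(t)\big)<-z\Big).
\end{equation}

\emph{Step 3: choice of the paths.} Suppose $|a|<b$, and let $f=b$ and $\tilde f=a$ on $[t_0,\infty)$. For $T\ge t_0$, the ratio $\cE_f(T)/\cE_{\tilde f}(T)$ is a random factor independent of $T$ times
\[
\exp\big((b-a)Y(T)-\tfrac12(b^2-a^2)T\big),
\]
which tends to $0$ in $\Q$-probability. By \eqref{Bayes} and bounded convergence, $m(t)\to\tilde f(t)$ in $L^1(\Q)$.

If $b\le2a$, take $f=a$ and $\tilde f=b$ on $[0,t_0)$. Then $2m_0-f_0=2b-a$, and as $t_0\to\infty$ the right side of \eqref{lower} tends to $\exp(-2az/(2b-a))$.

If $b>2a$ and $|a|<b$, take $f\equiv b$ and $\tilde f\equiv a$. The Brownian motion in \eqref{lower} has drift $(2a-b)b<0$, so the right side tends to $1$.

If $a=-b$, again take $f\equiv b$ and $\tilde f\equiv a$. Now $\E^\nu[\theta(t)\mid\F_T]=b\tanh(bY(T)+\frac12\log\frac{1-\eta}\eta)$. Given $\F_t$, the variable $Y(T)$ is Gaussian under $\Q$ with mean $Y(t)$ and variance $T-t$, so \eqref{m0} holds with $m_0=0$. The drift is $-b^2$, and the limit is again $1$.

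This proves (i), and it proves (ii) for constant priors when $b>2a$. When $b\le2a$, the constant prior $\delta_a$ gives $G=aY$, and $\PP^a(L>z)\to e^{-2z}$ as $T\to\infty$.

\emph{Step 4: alternating priors.} Fix $T$ and a constant prior $\nu$ concentrated on $\{a,b\}$. Choose alternating priors $\nu^k$ on $\{a,b\}$ whose rates tend to $0$ and whose initial laws tend to $\nu$. Then $\|\nu^k-\nu\|\to0$, where $\|\cdot\|$ is the total variation norm for paths on $[0,T]$. For $t\le T$ and a bounded functional $\xi$ of such paths,
\[
\E^\Q\Big|\int\xi(f)\,\cE_f(t)\,(\nu^k-\nu)(df)\Big|\le\|\xi\|_\infty\|\nu^k-\nu\| .
\]
By \eqref{Bayes} and bounded convergence, the processes $\varphi$ converge in $L^2(dt\times d\Q)$. Thus the losses $L$ converge in $\Q$-probability. Also $\PP^{\nu^k}\to\PP^\nu$ in total variation on $\F_T$. Therefore $\liminf_k\PP^{\nu^k}(L>z)\ge\PP^\nu(L>z)$, each loss being computed with its own prior. The lower bounds for constant priors thus pass to alternating ones. \qed

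\subsection{Proof of Theorem~\ref{thm:ban}}\label{pf:ban}
The function $g(y,w):=y\max\{y,w,0\}$ equals $yw^+$ for $y\le w^+$ and $y^2$ for $y\ge w^+$. It thus satisfies the hypotheses of Lemma~\ref{lem:mono}. Let $(U,w)$ solve \eqref{BSDE}, and put $\varphi_+:=(\hth-w)^+$. Since $w\ge0$, we have $0\le\varphi_+\le\max\{\hth,0\}$ and $g(\hth,w)=\hth\max\{\hth,w\}$. It follows that
\[
\varphi_+\,dY+dU=\max\{\hth,w\}\,d\hW .
\]
Let $\alpha_i=K_i\varphi_+$. Because $K_i-\lambda_i^V\overline K=\kappa_i$ and $U(T)=0$, the integrand in \eqref{H} is $\zeta_i=\kappa_i\max\{\hth,w\}$. This is at least $\kappa_i\hth$, with equality where $\varphi_+>0$. By Lemma~\ref{lem:FOC}, the profile is an equilibrium without short sales. Since $\varphi_+^2\le\varphi_+\hth$, Lemma~\ref{lem:ruin} with $R=2$ gives the loss bound.

For uniqueness, take any equilibrium without short sales and set $w_i:=\zeta_i-\alpha_i+\lambda_i^V\overline\alpha$. The condition of Lemma~\ref{lem:FOC} becomes
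\[
\alpha_i=\big(\kappa_i\hth+\lambda_i^V\overline\alpha-w_i\big)^+,\qquad i=1,\dots,N.
\]
The right side is a contraction in $\alpha$ for the maximum norm. Hence $\alpha$, and with it $\zeta$, is a fixed Lipschitz function of $(\hth,w_1,\dots,w_N)$. By \eqref{H}, the processes $U_i(t):=\E^\nu[\int_t^T(\alpha_i-\lambda_i^V\overline\alpha)\,dY\mid\F_t]$ satisfy
\[
dU_i=\zeta_i\,d\hW-(\alpha_i-\lambda_i^V\overline\alpha)\,dY=-\hth\zeta_i\,dt+w_i\,dY,\qquad U_i(T)=0 .
\]
This is a system of backward equations with a Lipschitz generator. By admissibility and the Burkholder--Davis--Gundy inequality, $\sup|U_i|$ and $\int_0^Tw_i^2du$ have all moments under $\PP^\nu$, hence under $\Q$. The uniqueness result recalled in Section~\ref{pf:mono} determines $(w_i)$, and therefore $(\alpha_i)$. \qed

\section{Proofs for Constant Investment Opportunities}\label{pf:const}
\subsection{Proof of Theorem~\ref{thm:const}}
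Consider first one constant prior $\nu$, with support $\Sigma\ni\vartheta$ and distance function $d$. With $\xi$ a standard normal variable, define
\[
F(t,y):=\log\int e^{vy-v^2t/2}\,\nu(dv),\qquad u_T(t,y):=\E\big[F(T,y+\sqrt{T-t}\,\xi)\big].
\]
Both functions are convex and $b$-Lipschitz in $y$. Moreover $\log Z(t)=F(t,Y(t))$ and $\hth(t)=\partial_yF(t,Y(t))$. By \eqref{G1},
\begin{equation}\label{Gu}
G(t)=2u_T(t,Y(t))-2u_T(0,0)-I(t),\qquad I(t):=\int_0^t\hth\,dY .
\end{equation}
Take $Y(t)=\vartheta t+W(t)$ on the whole half-line. As $I$ does not depend on $T$, \eqref{Gu} realizes the gains for all horizons on one probability space.

By Laplace's method, as $t\to\infty$,
\begin{equation}\label{Laplace}
\frac{F(t,ty)}t\to F_\infty(y):=\max_{v\in\Sigma}\Big(vy-\frac{v^2}2\Big)=\frac{y^2-d(y)^2}2 .
\end{equation}
The convergence is locally uniform, by the Lipschitz bound. If $y$ has a unique nearest point $\Pi(y)$ in $\Sigma$, then the maximizer is unique, so $F_\infty'(y)=\Pi(y)$. Derivatives of convex functions lie between difference quotients, and so in this case
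\begin{equation}\label{grad}
\partial_yF(t,ty_t)\to\Pi(y)\qquad\text{whenever }y_t\to y .
\end{equation}
Since $Y(t)/t\to\vartheta=\Pi(\vartheta)$, we get $\hth(t)\to\vartheta$. The strong law for martingales then gives
\begin{equation}\label{I}
I(t)/t\to\vartheta^2\qquad\text{a.s.}
\end{equation}

(i) Almost surely, $Y(sT)/T\to s\vartheta$ and $I(sT)/T\to s\vartheta^2$, uniformly in $s\in[0,1]$. Also $|u_T(t,y)-F(T,y)|\le b\sqrt T$. By \eqref{Gu} and \eqref{Laplace}, uniformly in $s$,
\begin{equation}\label{limit}
\frac{G(sT)}T\to2F_\infty(s\vartheta)-2F_\infty(0)-s\vartheta^2=d(0)^2-d(s\vartheta)^2-s(1-s)\vartheta^2 .
\end{equation}
Summing over the priors with the weights $K_{ij}$ proves (i).

(ii) Let $v=\Pi(0)$. The limit in \eqref{limit} vanishes at $s=0$ and has derivative $2v\vartheta-\vartheta^2$ there. Thus $\Phi_i(0)=0$ and $\Phi_i'(0)=-K_i\vartheta(\vartheta-2\widetilde v_i)$. If $\Phi_i'(0)<0$, then $\min\Phi_i<0$, and the first claim follows from (i).

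Now suppose $\Phi_i'(0)>0$. For every $t\le T$, convexity shows that $\partial_yu_T(t,0)$ lies between the two numbers $\E[\partial_yF(T,\pm\sqrt T|\xi|)]$. Both tend to $v$, by \eqref{grad} and bounded convergence. Hence
\[
\eta_T:=\sup_{t\le T}|\partial_yu_T(t,0)-v|\to0 .
\]
Since $u_T(0,0)=\E[u_T(t,\sqrt t\,\xi)]$, we have $|u_T(t,0)-u_T(0,0)|\le b\sqrt t$. The tangent inequality at $y=0$ and the Lipschitz bound now give, for all $t\le T$,
\[
G(t)\ge2vY(t)-2\eta_T|Y(t)|-2b\sqrt t-I(t),\qquad|G(t)|\le2b|Y(t)|+2b\sqrt t+|I(t)| .
\]
Sum the first inequality over the priors with the weights $K_{ij}$, and divide by $t$. By \eqref{I}, the resulting lower bound for $\Gamma_i(t)/t$ tends a.s.\ to $\Phi_i'(0)>0$ as $t\to\infty$, uniformly in $T\ge t$. So there is a finite random $t_0$ such that $\Gamma_i(t)\ge0$ whenever $t_0\le t\le T$. On $[0,t_0\wedge T]$, the second inequality bounds $\Gamma_i$ uniformly in $T$. Therefore $\sup_TL_i<\infty$ a.s., which implies tightness. \qed

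\subsection{Proofs of Corollaries~\ref{cor:dich} and \ref{cor:self}}\label{pf:cors}
The first case of Corollary~\ref{cor:dich} is trivial for $v=0$. For $v>0$ it follows from Theorem~\ref{thm:threshold}(ii) with $[a,b]=[v,2v]$, after a change of sign if needed. Assume from now on that we are in the second case.

Suppose $\Sigma$ has a unique point $v$ nearest to $0$. If $\mathcal B$ were empty, every $\vartheta\in\Sigma$ would lie between $0$ and $2v$ and satisfy $|\vartheta|\ge|v|$, which is the first case. So $\mathcal B$ is nonempty and relatively open in $\Sigma$, and $\nu(\mathcal B)>0$. Since $\PP^\nu=\int\PP^\vartheta\,\nu(d\vartheta)$, Theorem~\ref{thm:const}(ii) and Fatou's lemma give
\begin{equation}\label{floor}
\liminf_{T\to\infty}\PP^\nu(L>z+y_T)\ge\nu(\mathcal B)\qquad\text{for all }z\text{ and all }y_T=o(T).
\end{equation}
This proves Corollary~\ref{cor:dich} for such $\Sigma$. Assume also $\nu(\{2v\})=0$. As $0\in\Sigma$ forces $v=0$, we then have $\vartheta(\vartheta-2v)<0$ for $\nu$-a.e.\ $\vartheta\notin\mathcal B$. By tightness and dominated convergence,
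\[
\sup_T\PP^\nu(L>z)\le\nu(\mathcal B)+\int_{\Sigma\setminus\mathcal B}\sup_T\PP^\vartheta(L>z)\,\nu(d\vartheta)\to\nu(\mathcal B)\qquad\text{as }z\to\infty .
\]
Together with \eqref{floor}, this proves Corollary~\ref{cor:self}.

It remains to prove Corollary~\ref{cor:dich} when $\Sigma$ has two nearest points $\pm v\ne0$. Then $0\notin\Sigma$, and $\nu$ charges both half-lines. Let $v_T:=m(0)\in[-b,b]$. We have $m(s)=\E^\Q[\partial_yF(T,Y(T))\mid\F_s]$, so $|m(s)-v_T|$ is at most $b$ times the total variation norm of $\mathcal N(Y(s),T-s)-\mathcal N(0,T)$. This tends to $0$ as $T\to\infty$. Hence, for each fixed $t$ and $\vartheta$,
\[
G(t)-\big(2v_TY(t)-I(t)\big)\to0\qquad\text{in }\PP^\vartheta\text{-probability}.
\]
Any sequence of horizons tending to infinity has a subsequence along which $v_T\ge0$, or one along which $v_T\le0$. Take $\vartheta\in\Sigma$ of the opposite sign. Along the subsequence, $2v_TY(t)-I(t)\le2b|W(t)|-I(t)$. The right side does not depend on $T$, and by \eqref{I} it tends to $-\infty$ a.s.\ as $t\to\infty$. So $\PP^\vartheta(L>z)\to1$ along the subsequence. By Fatou's lemma, for every $z$,
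\[
\liminf_{T\to\infty}\PP^\nu(L>z)\ge\min\big\{\nu((0,\infty)),\,\nu((-\infty,0))\big\}>0 .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:alt}}\label{pf:alt}
Put $\Delta:=b-a$, $\varrho:=(b^2-a^2)/2>0$, $\ell:=\log(1/\eps)$ and $n:=T\wedge\ell$. Then $n\to\infty$, and $t^*$ is of exact order $n$. We take $\eps$ small and $n\ge1$. Constants, including those in $O(\cdot)$, depend only on $a,b,q_1,q_2,p$. With $\beta$ as in \eqref{Wonham},
\[
d\Lambda=\Delta\,dY-\varrho\,dt+\eps\beta(\Lambda)\,dt,\qquad\hth=a+\Delta\,\frac{e^\Lambda}{1+e^\Lambda}.
\]

\emph{Step 1: the filter without noise.} Fix $\xi<0$ and consider $\dot x=\xi+\eps\beta(x)$. The function $y=e^x$ solves
\[
\dot y=\eps q_2+\big(\xi+\eps(q_2-q_1)\big)y-\eps q_1y^2=-\eps q_1(y-y_+)(y+y_-),
\]
where $y_+>0$ is of exact order $\eps$ and $y_->0$ is of exact order $1/\eps$. The rate $\omega:=\eps q_1(y_++y_-)$ equals $|\xi|+O(\eps)$. The ratio $R:=(y-y_+)/(y+y_-)$ satisfies
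\[
R(t)=R(0)e^{-\omega t},\qquad y-y_+=(y_++y_-)\frac R{1-R}.
\]
If $x(0)$ is fixed, then $R(0)$ is positive and of exact order $\eps$, so $y(t)$ is of exact order $\eps+e^{-\omega t}$. Thus, uniformly in $t\ge0$,
\begin{equation}\label{ode1}
x(t)=-\min\{|\xi|t,\ell\}+O(1).
\end{equation}
For arbitrary $x(0)$ we have $|R(0)|\le1$. At $t=4\ell/|\xi|$ this gives $|y-y_+|=O(\eps^2)$, and therefore
\begin{equation}\label{ode2}
x(4\ell/|\xi|)=-\ell+O(1),\qquad\text{uniformly in }x(0)\in\R .
\end{equation}
For $\xi>0$, replacing $x$ by $-x$ and exchanging $q_1$ and $q_2$ shows that \eqref{ode1} holds with the opposite sign.

\emph{Step 2: adding noise.} Suppose $d\Lambda=(\xi+\eps\beta(\Lambda))\,dt+\Delta\,dB$ for a continuous path $B$, and let $x$ solve the equation of Step 1 with $x(s)=\Lambda(s)$. Then
\begin{equation}\label{compare}
|\Lambda(t)-x(t)|\le2\Delta\max_{s\le u\le t}|B(u)-B(s)|,\qquad t\ge s .
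\end{equation}
Indeed, suppose $\Lambda(t)>x(t)$, and let $u$ be the last time before $t$ at which the two agree. Since $\beta$ is decreasing, $\Lambda(t)-x(t)\le\Delta(B(t)-B(u))$. The other sign is symmetric.

Under $\Q$, apply this with $\xi=-\varrho$ and $B=Y$. For $t\le4\ell/\varrho$, take $s=0$ and use \eqref{ode1}. For larger $t$, take $s=t-4\ell/\varrho$ and use \eqref{ode2}. In both cases,
\begin{equation}\label{LQ}
\E^\Q\big|\Lambda(t)+\min\{\varrho t,\ell\}\big|\le C\big(1+\sqrt{t\wedge\ell}\big).
\end{equation}
The same bound holds for the log-odds $\Lambda^{\rm st}$ of the stationary chain, which start at $\log(q_2/q_1)$.

\emph{Step 3: the process $c$.} Let $Z^a$ and $Z^b$ be the likelihoods \eqref{Z} of the chains started at $a$ and at $b$. By the Markov property, $Z(T)/Z(t)$ is a mixture of $Z^b(T-t)$ and $Z^a(T-t)$, computed from the increments of $Y$ after $t$, with odds $e^{\Lambda(t)}$. Set $\psi(x):=\log(1+e^x)$ and $c_a(s):=-2\,\E^\Q\log Z^a(s)$. Lemma~\ref{lem:G} gives
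\begin{equation}\label{cform}
c(t)=c_a(s)+2\psi(x)-2\,\E^\Q\Big[\psi\Big(x+\log\frac{Z^b(s)}{Z^a(s)}\Big)\Big]\qquad\text{at }s=T-t,\ x=\Lambda(t).
\end{equation}

A stationary two-state chain is reversible. Let $\theta$ be such a chain and let $Y$ be an independent Brownian motion. The map
\[
\big(\theta(u),Y(u)\big)_{u\le s}\mapsto\big(\theta(s-u),\,Y(s)-Y(s-u)\big)_{u\le s}
\]
preserves their joint law and the value of $\cE_\theta(s)$, and it exchanges $\theta(0)$ and $\theta(s)$. So the posterior log-odds of $\{\theta(0)=b\}$ and of $\{\theta(s)=b\}$, given $\F_s$, have the same law under $\Q$. In other words, $\log(Z^b(s)/Z^a(s))$ has the law of $\Lambda^{\rm st}(s)-\log(q_2/q_1)$.

The function $\psi$ is $1$-Lipschitz and differs from $x^+$ by at most $\log2$. Also $x^+-(x-k)^+=\min\{x^+,k\}$ for $k\ge0$. Hence \eqref{LQ} and \eqref{cform} yield
\begin{equation}\label{cest}
c(t)=c_a(T-t)+2\min\{\Lambda(t)^+,\varrho(T-t),\ell\}+O(\sqrt n),
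\end{equation}
with a deterministic error bound that is uniform in $t\le T$.

\emph{Step 4: the gain.} By \eqref{LQ}, $\E^\Q[\Lambda(t)^+]=O(\sqrt n)$, so \eqref{cest} gives $\E^\Q[c(t)]=c_a(T-t)+O(\sqrt n)$. Next, $|\hth^2-a^2|\le C\min\{1,e^\Lambda\}$. Split according to whether $\Lambda(u)$ exceeds $-\frac12\min\{\varrho u,\ell\}$. For $1\le u\le T$, Markov's inequality and \eqref{LQ} give
\[
\E^\Q|\hth(u)^2-a^2|\le C(u\wedge n)^{-1/2},
\]
and this bound is trivial for $u\le1$. Therefore
\[
c(0)=\E^\Q[c(t)]+\E^\Q\int_0^t\hth^2du=c_a(T-t)+a^2t+O\big((n+t)/\sqrt n\big).
\]
The $\PP^\nu$-martingale $M:=\int_0^\cdot\hth\,d\hW$ has $\langle M\rangle(t)\le b^2t$. By the exponential martingale inequality,
\[
\PP^\nu\big(|M(t)|>n^{-1/4}(n+t)\text{ for some }t\le T\big)\le2e^{-2\sqrt n/b^2}.
\]
Insert these estimates and \eqref{cest} into \eqref{G2}. With probability tending to one, for all $t\le T$,
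\begin{equation}\label{Gest}
-G(t)=2\min\{\Lambda(t)^+,\varrho(T-t),\ell\}-a^2t+O\big(n^{-1/4}(n+t)\big).
\end{equation}

\emph{Step 5: the largest loss.} The first term on the right of \eqref{Gest} is $O(n)$, and $a\ne0$. So there is a constant $A$, with $An\ge t^*$, such that for large $n$ the right side is negative on $[An,T]$. It therefore suffices to maximize over $[0,An\wedge T]$.

The chain switches before time $An$ with probability at most $\eps(q_1+q_2)A\ell$, which tends to $0$. If it does not switch, then $dY=\theta(0)\,dt+dW$ up to that time. Step 2 then applies with $B=W$ and $\xi=\Delta\theta(0)-\varrho$, which equals $\Delta^2/2$ if $\theta(0)=b$ and $-\Delta^2/2$ if $\theta(0)=a$. Write $o_P(n)$ for a term which, divided by $n$, tends to $0$ in probability. By \eqref{ode1} and \eqref{compare}, uniformly on $[0,An\wedge T]$,
\[
\Lambda(t)^+=1_{\{\theta(0)=b\}}\min\{\Delta^2t/2,\ell\}+o_P(n).
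\]
Consequently,
\[
L=\max_{t\le An\wedge T}\Big(1_{\{\theta(0)=b\}}\min\{\Delta^2t,\,2\varrho(T-t),\,2\ell\}-a^2t\Big)+o_P(n).
\]
If $\theta(0)=a$, the maximum is $0$. If $\theta(0)=b$, note that $2\varrho/(\Delta^2+2\varrho)=(a+b)/(2b)$. The function being maximized thus starts at $0$, has slope $\Delta^2-a^2=b(b-2a)$ up to $t^*$, and decreases afterwards. Its maximum is $b(b-2a)^+t^*$. \qed

\begin{thebibliography}{99}
\bibitem{BC} S.~Basak and G.~Chabakauri, \emph{Dynamic mean-variance asset allocation}, Rev. Financ. Stud., 23 (2010), pp.~2970--3016.
\bibitem{BG} N.~B\"auerle and S.~Grether, \emph{Extremal behavior of long-term investors with power utility}, Int. J. Theor. Appl. Finance, 20 (2017).
\bibitem{BWY} A.~Bensoussan, K.~C. Wong, and S.~C.~P. Yam, \emph{A paradox in time-consistency in the mean-variance problem?}, Finance Stoch., 23 (2019), pp.~173--207.
\bibitem{CT} A.~Chouhan and D.~Thirumulanathan, \emph{Inefficiency and redistribution in a partial-information relative-performance portfolio game}, arXiv:2612.24148, 2026.
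\bibitem{Cz} C.~Czichowsky, \emph{Time-consistent mean-variance portfolio selection in discrete and continuous time}, Finance Stoch., 17 (2013), pp.~227--271.
\bibitem{DSZ} C.~Deng, X.~Su, and C.~Zhou, \emph{Relative wealth concerns with partial information and heterogeneous priors}, arXiv:2007.11781, 2020.
\bibitem{EPQ} N.~El Karoui, S.~Peng, and M.~C. Quenez, \emph{Backward stochastic differential equations in finance}, Math. Finance, 7 (1997), pp.~1--71.
\bibitem{HJZ} Y.~Hu, H.~Jin, and X.~Y. Zhou, \emph{Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium}, SIAM J. Control Optim., 55 (2017), pp.~1261--1279.
\bibitem{HS} Y.-J. Huang and L.-H. Sun, \emph{Partial information in a mean-variance portfolio selection game}, arXiv:2312.04045.
\bibitem{La} P.~Lakner, \emph{Optimal trading strategy for an investor: the case of partial information}, Stochastic Process. Appl., 76 (1998), pp.~77--97.
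\bibitem{LQWZ} Y.~Li, H.~Qiao, S.~Wang, and L.~Zhang, \emph{Time-consistent investment strategy under partial information}, Insurance Math. Econom., 65 (2015), pp.~187--197.
\bibitem{LS} R.~S. Liptser and A.~N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed., Springer, 2001.
\bibitem{Nu} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{SH} J.~Sass and U.~G. Haussmann, \emph{Optimizing the terminal wealth under partial information: the drift process as a continuous time Markov chain}, Finance Stoch., 8 (2004), pp.~553--577.
\bibitem{SZ} P.~E. Souganidis and T.~Zariphopoulou, \emph{On the optimal portfolio problem with partial information and related mean field games with relative performance criteria}, arXiv:2605.14519, 2026.
\bibitem{Za} M.~Zakai, \emph{On mutual information, likelihood ratios, and estimation error for the additive Gaussian channel}, IEEE Trans. Inform. Theory, 51 (2005), pp.~3017--3024.
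\end{thebibliography}

\end{document}
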